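# The Edge of Memorization Under Gradient Flow: Gaussian Mixture Diffusion Models Trained from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a diffusion model memorize once it is large enough for memorization to lower its training loss? Buchanan, Pai, Ma and De Bortoli proposed that it does, in a laboratory where an $M$-component Gaussian mixture denoiser is fitted to $N$ samples from a $K$-component mixture in $\mathbb R^d$. We solve the training dynamics of this laboratory for gradient flow from a polynomially small random initialization, in three high-dimensional regimes.

First let $K$ be fixed, with random true means of norm $\Theta(\sqrt d)$. Let $M,N\to\infty$ at most polynomially in $d$, with $M$ outside a window $d^{1/2\pm\varepsilon}$. In polynomial time the flow reaches the estimator that knows the true cluster labels, and it stays there until time $e^{\sqrt d}$. It does not memorize, even when $M\gg N$. If the mixture weights are also trained, with likelihood weighting at high noise, the exact sampler has total variation error $O(\sqrt{d/N})$.

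When $N$ is a small power of $d$ and $M\le d^{1/2-\varepsilon}$, we also find two exact memorization laws. With many modes, learned weights and $M\gg N^2$, the memorization ratio is either zero or the Good–Turing fraction of singleton modes, according to an explicit threshold. For a centered Gaussian, it jumps from zero at $M/N\approx1.65$.

## 1 Introduction

The denoiser that minimizes the diffusion training loss reproduces the training set, yet trained diffusion models often generate new samples. Two explanations dominate the theory. The model may be too small to represent the memorizing denoiser [1, 2, 3]. Or training may stop before reaching it, which takes a time that grows about linearly with the sample size [4, 5].

Buchanan et al. [1] made the first explanation testable. They train Gaussian mixture denoisers on Gaussian mixture data, so that one model class contains both the true denoiser and the memorizing one. Their hypothesis is that gradient-based training memorizes exactly when a denoiser storing $M$ samples beats the true denoiser in a suitably weighted training loss. Their theorems estimate these two losses. Their evidence about training is experimental, and their runs start with the means placed on training samples.

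This leaves open what training does when it does not start from a memorizing solution. The difficulty is that the objective is nonconvex, and for $M\ge N$ its global minimum is the memorizing denoiser. No argument that only shows the training loss to be small can prove generalization.

**Our contributions.** We determine the parameters that gradient flow reaches from a small random initialization, for data with random, nearly orthogonal means, in the three regimes of Table 1 (Theorem 1). The samples of a mode act together. They recruit a single component, and the unrecruited components stay near the origin. This has three consequences.

1. **With few modes, extra capacity does not cause memorization** (Theorem 2). For fixed $K$ and any polynomial $M\to\infty$ outside a window around $\sqrt d$, the relative excess test loss and the memorization ratio vanish until time $e^{\sqrt d}$. The loss-comparison hypothesis therefore fails for this training procedure, for every weighting. With learned weights and likelihood weighting at high noise, the model learns the distribution in total variation once $N\gg d$, even if $M\gg N$.

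2. **With many modes, the edge depends on $N/K$** (Theorem 3). For $N$ a small power of $d$, learned weights and $N^2\ll M\le d^{1/2-\varepsilon}$, only samples that are alone in their mode can be memorized. With the data scaling of [1], most outputs are memorized exactly when $N<K\log2$.

3. **Without shared signal, there is an edge in model size** (Theorem 4). For a centered Gaussian and $N$ a small power of $d$, memorization begins at the ratio $\rho=M/N$ that solves $\rho(1-e^{-1/\rho})=3/4$.

The proofs are in the appendices.

## 2 A Laboratory for Training Dynamics

**Diffusion models.** We index noise by the inverse signal-to-noise ratio $s=\sigma_t^2/\alpha_t^2$ of [1]. A noisy sample is then $y=x+\sqrt s\,z$ with $z\sim\mathcal N(0,I)$.

**Data and model assumptions.** The samples $x_1,\dots,x_N$ are drawn independently from
$$\pi_\star=\frac1K\sum_{k=1}^K\mathcal N(\mu_\star^k,\sigma_\star^2I),\qquad \sigma_\star>0.$$
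The true means are independent and uniform on the sphere of radius $\sqrt{\gamma d}$. The experiments in [1] use $\gamma=\sigma_\star^2=1$.

The model is $\pi_\theta=\sum_{j=1}^M\omega_j\,\mathcal N(\mu_j,vI)$ with $\omega=\operatorname{softmax}(b)$. Write $\beta=1/(v+s)$ and $\kappa=s\beta$. Its denoiser is
$$\bar x_\theta(s,y)=(1-\kappa)y+\kappa\sum_jp_j\mu_j,\qquad p_j\propto\exp\Big(b_j+\beta\big(\langle\mu_j,y\rangle-\tfrac12\|\mu_j\|^2\big)\Big).\tag{1}$$

**Training.** Let $\ell_s(x)=\mathbb E_z\|\bar x_\theta(s,y)-x\|^2$. Fix $0<s_-\le s_+<\infty$, a finite measure $\lambda$ on $[s_-,s_+]$, and $\lambda_0\ge0$, with $\lambda$ and $\lambda_0$ not both zero. The training loss is
$$\mathcal L_N=\frac1{Nd}\sum_{i=1}^N\ell(x_i),\qquad \ell=\int\ell_s\,\lambda(ds)+\lambda_0\int_{s_+}^\infty\ell_s\,\frac{ds}{s^2}.\tag{2}$$
The last term is likelihood weighting at high noise. We treat two variants.

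- **Equal weights.** The biases are frozen at $b=0$. With $\lambda_0=0$ and $\lambda$ supported on a grid, these are the isotropic model class and the loss used in the experiments of [1].
- **Learned weights.** The biases are trained, and $\lambda_0>0$.

The trained parameters among $(\mu,v,b)$ follow $d\theta/d\tau=-\nabla\mathcal L_N$. Initially $b=0$, $v$ is any positive constant, and
$$\mu_j(0)\overset{\text{iid}}\sim\mathcal N(0,\delta^2I/d),\qquad\delta=d^{-a}.$$
The loss is smooth for $v>-s_-$, so we do not constrain $v$.

**Memorization and generalization.** The output distribution is that of the exact reverse process, namely $\pi_\theta$ with variance $\max(v,0)$. As in [1, 2], an output is *memorized* if its squared distance to the nearest training sample is at most $1/9$ of its squared distance to the second nearest. The *memorization ratio* $\mathsf{Mem}$ is the probability of this event under $\pi_\theta$.

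**Scalings.** Throughout, $d,N\to\infty$, $M\ge2$, and $M,N\le\operatorname{poly}(d)$. Fix $\varepsilon\in(0,1/2)$. The small exponent $a'$ below comes from Theorem 1.

| Regime | Data | Sizes |
|---|---|---|
| F (few modes) | $\gamma>0$, $K$ fixed | $M\to\infty$, $\ M\notin(d^{1/2-\varepsilon},d^{1/2+\varepsilon})$ |
| L (long tail) | $\gamma>0$, any $K$ | $N\le d^{a'}$, $\ N^2=o(M)$, $\ M\le d^{1/2-\varepsilon}$ |
| C (centered) | $\gamma=0$ | $N\le d^{a'}$, $\ M\le d^{1/2-\varepsilon}$ |

*Table 1: The three regimes.*

The *fixed constants* are $\gamma,\sigma_\star,s_\pm,\lambda,\lambda_0,v(0),\varepsilon$, the polynomial bounding $M$ and $N$, and $K$ in regime F.

## 3 Training Dynamics and Memorization

Partition the sample indices into *groups* $I_k$. In regimes F and L, a group consists of the samples from one observed mode. In regime C, each sample is its own group. The *leader* of group $k$ is the component best aligned with it at initialization:
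$$\phi(k)=\arg\max_j\Big\langle\mu_j(0),\sum_{i\in I_k}x_i\Big\rangle .$$
The *cell* $S_j$ is the union of the groups led by $j$. Let $\hat\mu_j$ be the centroid of a nonempty cell, and set
$$\hat\omega_j=\frac{|S_j|}N,\qquad\hat v=\frac1{Nd}\sum_j\sum_{i\in S_j}\|x_i-\hat\mu_j\|^2 .$$

**Theorem 1.** *There is $a_0>0$, depending only on the fixed constants, such that for every $a\in(0,a_0)$ there is $a'>0$ with the following property. In each regime of Table 1, with probability tending to one, for all times $2M(Nd)^5\le\tau\le e^{\sqrt d}$:*

1. *$\|\mu_j-\hat\mu_j\|\le1/(Nd)$ if $S_j\neq\emptyset$, and $\|\mu_j\|\le4\delta$ otherwise;*
2. *$|v-\hat v|\le1/(Nd)$;*
3. *with learned weights, $\|\omega-\hat\omega\|_1\le1/(Nd)$.*

*In regimes F and L, $\phi$ is injective with probability tending to one. In regime C, it is within $o(1)$ in total variation of a uniformly random map $[N]\to[M]$.*

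In regimes F and L, the active parameters are thus the maximum likelihood estimates one would compute from the true labels. The flow is given neither the labels nor $K$.

**Why does spare capacity go unused?** Near the origin, the differences between components grow according to the Gram matrix of the data. Within a group, the constant vector is the top eigenvector. The leader, which starts ahead on average, is therefore soon ahead on every sample of the group.

The entries of this Gram block are positive, so a component that is ahead on every sample increases its lead on every sample. No rival can acquire a sample of its own. The leader then travels to the centroid, and the gradients of the other means become exponentially small.

When $M\gg\sqrt d$, one leader can start its journey while other groups are still undecided. We show that it can disturb them only for a time of about $\sqrt d$, during which its responsibility for their samples is about $1/M$. This comparison produces the excluded window.

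## 4 Locating the Edge

The results of this section use the initialization of Theorem 1 and hold uniformly over its time interval. Limits are in probability.

### 4.1 Few Modes

**Theorem 2.** *In regime F, for both variants, $\mathsf{Mem}\to0$. For every $s\in[s_-,s_+]$, the test loss $\mathbb E_{x\sim\pi_\star}\ell_s(x)$ exceeds its minimum, which is of order $d$, by $O_{\mathbb P}(d/N)$. With learned weights,*
$$\operatorname{TV}(\pi_\theta,\pi_\star)=O_{\mathbb P}\big(\sqrt{d/N}\big).$$

These bounds do not depend on $M$. At $M=N$, the partially memorizing denoiser of [1] is the memorizing denoiser itself, which minimizes the training loss for every weighting. The hypothesis then predicts memorization, and Theorem 2 shows that it does not occur. The same flow started at the memorizing parameters would never move. Hence no criterion that ignores the initialization can decide whether training memorizes.

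This does not conflict with the experiments of [1], which use Adam and start from training samples. Note also that equal weights leave mass $1-K/M$ on idle components. That variant learns the denoiser on noisy data, but it does not sample $\pi_\star$.

### 4.2 Many Modes

Let $K_N$ be the number of observed modes, and $N_1$ the number observed exactly once.

**Theorem 3.** *In regime L with learned weights,*
$$\mathsf{Mem}=\frac{N_1}N\;\mathbf 1\Big\{\sigma_\star^2\Big(1-\frac{K_N}N\Big)<\frac{\gamma+\sigma_\star^2}4\Big\}+o_{\mathbb P}(1),$$
*provided the two sides of the inequality stay a constant apart. Suppose in particular that $\gamma=\sigma_\star^2$ and $N/K\to\eta\in(0,\infty)$. Let $\eta_\star\approx1.594$ be the positive solution of $1-e^{-\eta}=\eta/2$. Then $\mathsf{Mem}\to e^{-\eta}$ for $\eta<\eta_\star$, and $\mathsf{Mem}\to0$ for $\eta>\eta_\star$.*

The fraction $N_1/N$ is the Good–Turing estimate of the mass of unseen modes [6]. The limiting ratio exceeds $1/2$ exactly when $\eta<\log2$.

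### 4.3 A Centered Gaussian

**Theorem 4.** *In regime C, let $M/N\to\rho\in(0,\infty)$. Let $\rho_\star\approx1.65$ solve $\rho(1-e^{-1/\rho})=3/4$. If $\rho<\rho_\star$, then $\mathsf{Mem}\to0$. If $\rho>\rho_\star$, then*
$$\mathsf{Mem}\to\begin{cases}e^{-1/\rho}&\text{with learned weights},\\ \rho^{-1}e^{-1/\rho}&\text{with equal weights}.\end{cases}$$

The flow commutes with translations. Theorem 4 therefore also describes training on one Gaussian with the components initialized near its true mean. Take $M=2N$, $N\le d^{a'}$, and a true mean of norm $\Theta(\sqrt d)$. Training started near the true mean memorizes a constant fraction of its outputs. Training on the same data started near the origin memorizes a vanishing fraction.

## 5 Related Works

**Memorization and training dynamics.** Random feature and lazy models have detailed theories of overfitting [4, 7, 8], and large step sizes can prevent memorization [9]. The closest analysis with feature learning is by Wu and Cao [10]. They train an exponentially wide softmax network at one noise level, on a single Gaussian whose mean has bounded norm. They prove that it first generalizes and then memorizes. They too must rule out near ties and handle samples that acquire features at different times. In our model, with means of norm $\Theta(\sqrt d)$, the memorizing stage does not arrive before time $e^{\sqrt d}$. For centered data we obtain the exact law at width proportional to $N$.

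**Gradient methods for mixtures.** Shah, Chen and Klivans [11] analyze the diffusion objective with $M=K$, from random initialization for two components and from a warm start in general. Zhang et al. [12] treat an overparameterized model of one Gaussian under the population loss. They prove that a single component wins when the initial distance to the target is at least of order $M^{10}\sqrt d$. Their result is the closest precedent for our mechanism. We work with the empirical loss, several modes, a learned variance, and distance $\Theta(\sqrt d)$ for polynomial $M$.

Zhou et al. [13] prove global convergence of overparameterized gradient EM. They initialize at draws from the target, and require separation of order $\sqrt{dM}$ and a sample size polynomial in $M$. Tyurin [14] obtains global convergence for the reverse Fisher divergence. We know of no earlier guarantee for learning a mixture through the diffusion loss, from random initialization, with more components than samples and over a superpolynomial time interval.

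Idle units are a classical feature of competitive learning [15]. Singleton frequencies play related roles in long-tail memorization [16] and in hallucination [17].

## 6 Conclusion

In the regimes studied here, the outcome of gradient flow from small initialization is set by which samples share a signal. Model size gives an edge when they share none. With a fixed number of modes, memorization does not occur even when it is representable and globally optimal.

Our results concern mixture denoisers, gradient flow and exact sampling. They do not cover deep networks, finite-step samplers, or Adam, which rescales the small gradients of idle components. The proof needs nearly orthogonal true means, and we expect the same mechanism to merge positively correlated modes. The window $M=d^{1/2\pm\varepsilon}$ remains open, as does the regime where $M$, $N$ and $K$ are all proportional.

## References

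[1] S. Buchanan, D. Pai, Y. Ma, V. De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689.

[2] T. Yoon, J. Y. Choi, S. Kwon, E. K. Ryu. Diffusion probabilistic models generalize when they fail to memorize. ICML workshop, 2023.

[3] Z. Ye, Q. Zhu, M. Tao, M. Chen. Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202.

[4] T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize. arXiv:2505.17638.

[5] A. Favero, A. Sclocchi, M. Wyart. Bigger isn't always memorizing. arXiv:2505.16959.

[6] I. J. Good. The population frequencies of species and the estimation of population parameters. Biometrika, 1953.

[7] A. J. George, R. Veiga, N. Macris. Denoising score matching with random features. arXiv:2502.00336.

[8] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

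[9] Y.-H. Wu, P. Marion, G. Biau, C. Boyer. Taking a big step: large learning rates in denoising score matching prevent memorization. COLT, 2025.

[10] L. Wu, Y. Cao. Understanding generalization and memorization in diffusion models through feature learning. arXiv:2612.49947.

[11] K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. NeurIPS, 2023.

[12] Y. Zhang, W. Xu, M. Zhou, M. Fazel, S. S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069.

[13] M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

[14] A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876.

[15] D. Rumelhart, D. Zipser. Feature discovery by competitive learning. Cognitive Science, 1985.

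[16] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.

[17] A. T. Kalai, S. Vempala. Calibrated language models must hallucinate. STOC, 2024.

[18] X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. ICLR, 2023.

## Organization of the Appendix

Appendix A collects facts about the data and the initialization. Appendix B estimates the gradients. Appendix C solves the competition for one group, and Appendix D shows that a won group stays won. Appendix E proves Theorem 1, and Appendix F proves Theorems 2–4.

Put $\Gamma=d^{a'}$. The constants $c,C>0$ depend on the fixed constants but not on $a$ or $a'$. We write $\tilde O(X)$ for a quantity bounded in magnitude by $C\Gamma^CX$. A quantity is *negligible* if it is $O(e^{-d^p})$ for some $p>0$. We choose $a$ small, then $a'$ small in terms of $a$, then $d$ large. Each fixed power of $\Gamma$ below is thus dominated by each fixed positive power of $1/\delta$, and each of those by $d^{\varepsilon}$.

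The model is *narrow* if $M\le d^{1/2-\varepsilon}$ and *wide* otherwise. Wide models occur only in regime F. In regime C, groups are singletons and only the sum $\gamma+\sigma_\star^2$ matters. For that regime, in Appendices A–E, we replace both $\gamma$ and $\sigma_\star^2$ by half of their sum, so that $\gamma>0$ throughout.

## A Concentration Bounds

Let $f_k=|I_k|/N$. For a nonempty cell, let $n_j=\hat\mu_j/\|\hat\mu_j\|$.

**Lemma A.** *In the narrow case, $\phi$ is within $o(1)$ in total variation of a uniform map from groups to $[M]$. In all cases, the following hold with probability tending to one.*

*(i) There are at most $\Gamma$ groups and $f_k\ge\Gamma^{-2}$. In regime F, $f_k\ge1/(2K)$. For all $i,l$,*
$$\Big|\frac{\langle x_i,x_l\rangle}d-\gamma\mathbf 1\{i,l\text{ in one group}\}-\sigma_\star^2\mathbf 1\{i=l\}\Big|\le\frac{\log d}{\sqrt d}.\tag{3}$$

*(ii) $\|\mu_j(0)\|\le2\delta$ and $|\langle\mu_j(0),x_i\rangle|\le\Gamma\delta$. For $j\ne\phi(k)$, the average of $\langle\mu_{\phi(k)}(0)-\mu_j(0),x_i\rangle$ over $i\in I_k$ is at least $\delta/\Gamma^2$.*

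*(iii) In regimes F and L, $\phi$ is injective. In all regimes, each nonempty cell satisfies*
$$cd/\Gamma\le\|\hat\mu_j\|^2\le Cd,\qquad\langle\hat\mu_j,x_i\rangle\ge\tfrac34\|\hat\mu_j\|^2\ \ (i\in S_j),\qquad|\langle n_j,x_i\rangle|\le\Gamma\ \ (i\notin S_j).$$

*(iv) In regime F, with $\sigma_1^2=\sigma_\star^2+\gamma/(8K)$, each nonempty cell satisfies*
$$\frac1N\sum_{i\notin S_j}\exp\big(\langle n_j,x_i\rangle^2/2\sigma_1^2\big)\le\Gamma.$$

*Proof.* The bounds on $f_k$ follow from $N\le\Gamma$ or, in regime F, from the law of large numbers. Inequality (3) and the first two bounds in (ii) follow from standard Gaussian, spherical and chi-square tails, with a union bound over polynomially many events.

By (3), the group centroids have squared norms $\Theta(d)$ and pairwise correlations $O(\log d/\sqrt d)$. Consider $M$ independent standard normals. Given that the second largest equals $t$, the largest is a normal conditioned to exceed $t$, whose density is at most $C(1+|t|)$. Their gap is therefore at most $\xi$ with probability at most $C\xi\sqrt{\log M}$. Taking $\xi=C\Gamma^{-2}$ and summing over groups completes (ii).

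Project each $\sqrt d\,\mu_j(0)/\delta$ on the normalized group centroids. This gives $M$ independent Gaussian vectors whose covariance is within $C\Gamma\log d/\sqrt d$ of the identity in Frobenius norm. Their joint relative entropy from independent standard normals is at most $CM\Gamma^2\log^2d/d$. In the narrow case this tends to zero. That proves the first claim, and injectivity in narrow F and in L follows by the birthday bound.

In the wide case, a common leader of two groups would have projection $(2-o(1))\sqrt{2\log M}$ on the sum of their unit directions. This sum has norm $\sqrt2+o(1)$, so with probability tending to one no component has such a projection.

A cell is thus one group or a union of at most $\Gamma$ singletons. In both cases (3) gives $\langle\hat\mu_j,x_i\rangle=\|\hat\mu_j\|^2+O(\sqrt d\log d)$ for $i\in S_j$, together with the other bounds in (iii).

For (iv), let $n$ be the unit centroid of one group. It is independent of the mean $\mu_\star^k$ of any other group, so $|\langle n,\mu_\star^k\rangle|\le(\log d)^{1/4}$ with probability tending to one. Given $n$ and $\mu_\star^k$, each $\langle n,x_i\rangle$ with $i\in I_k$ is normal with this mean and variance $\sigma_\star^2<\sigma_1^2$. Each summand then has expectation at most $Ce^{C\sqrt{\log d}}=o(\Gamma)$. Apply Markov's inequality. ∎

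We work on this event from now on.

## B Gradient Approximations

**Basic calculations.** We first recall the known identity between likelihood-weighted denoising and log-likelihood (see [18]). Let $q_s$ be the density of $\sum_j\omega_j\mathcal N(\mu_j,(v+s)I)$, and let $H(s)=-\mathbb E\log q_s(y)$. The heat equation gives
$$H'(s)=-\mathbb E\big[\Delta\log q_s+\tfrac12\|\nabla\log q_s\|^2\big].$$
Since $\bar x_\theta=y+s\nabla\log q_s$, Gaussian integration by parts gives $\ell_s=sd-2s^2H'(s)$. Also $2H(s)-d\log(2\pi es)\to0$ as $s\to\infty$. Hence
$$\int_{s_+}^\infty\ell_s\,\frac{ds}{s^2}=2H(s_+)-d\log(2\pi es_+).$$

Define
$$m=\sum_lp_l\mu_l,\qquad R=x-\bar x_\theta=\kappa(x-m)-(1-\kappa)\sqrt s\,z,$$
$$\chi_j=\langle R,\mu_j-m\rangle,\qquad Z_j=\langle\mu_j,y\rangle-\tfrac12\|\mu_j\|^2.$$
Differentiation gives
$$\begin{aligned}
-\nabla_{\mu_j}\ell_s&=2\kappa\,\mathbb E\big[p_j\big(R+\beta\chi_j(y-\mu_j)\big)\big],&-2\nabla_{\mu_j}H&=2\beta\,\mathbb E[p_j(y-\mu_j)],\\
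-\partial_{b_j}\ell_s&=2\kappa\,\mathbb E[p_j\chi_j],&-2\partial_{b_j}H&=2(\mathbb Ep_j-\omega_j),\\
-\partial_v\ell_s&=2\kappa\beta\,\mathbb E\Big[\langle R,y-m\rangle-\beta\sum_lp_lZ_l\chi_l\Big],&-2\partial_vH&=\beta^2\,\mathbb E\sum_lp_l\|y-\mu_l\|^2-\beta d.
\end{aligned}\tag{4}$$

Call $v$ *admissible* if $-s_-/2\le v\le v_{\max}$, where $v_{\max}=v(0)+5(\gamma+\sigma_\star^2)$. Then $\beta$ and $\kappa$ lie between positive constants on $[s_-,s_+]$. Write $\beta_-$ for the lower bound on $\beta$. The following also lie between positive constants:
$$A=\int2\kappa^2\,d\lambda+2\lambda_0\beta|_{s_+},\qquad B=\int2\kappa^2\beta\,d\lambda+\lambda_0\beta^2|_{s_+}.$$

For $J\subseteq[M]$ and $u\in\mathbb R^J$, let $\hat p=\operatorname{softmax}(\beta u)$ and $\bar u=\sum_l\hat p_lu_l$. Both depend on $s$. Define
$$g_j(u)=\int2\kappa^2\hat p_j\big(1+\beta(u_j-\bar u)\big)d\lambda+2\lambda_0(\beta\hat p_j)|_{s_+},\qquad P_j(u)=\int\hat p_j\,d\lambda+\lambda_0\hat p_j|_{s_+}.\tag{5}$$

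**Lemma B.** *Let $v$ be admissible, and let $\|x\|^2$ and all $\|\mu_j\|^2$ be at most $Cd$. Put $F_j=-\nabla_{\mu_j}\ell(x)$. Suprema below are over $s\in[s_-,s_+]$.*

*(a) If $\sup_s\mathbb E[1-p_j]\le\zeta$, then up to errors $\operatorname{poly}(d)\sqrt\zeta$,*
$$F_l=A(x-\mu_j)\mathbf 1_{l=j},\qquad-\partial_{b_l}\ell=2\lambda_0(\mathbf 1_{l=j}-\omega_l),\qquad-\partial_v\ell=B(\|x-\mu_j\|^2-vd).$$

*(b) Suppose each $j\in J$ has $\|\mu_j\|\le3\delta$, $|b_j|\le\delta^2$ and $u_j:=\langle\mu_j,x\rangle=\tilde O(1)$. Suppose each $l\notin J$ either has negligible $\sup_s\mathbb Ep_l$, or has $\|\mu_l\|\le\Gamma$ and $\langle\mu_l,x\rangle=\tilde O(1)$. Let $q=\sup_s\mathbb E\sum_{l\notin J}p_l$, and set $g_l=P_l=0$ for $l\notin J$. Then for every $j\in[M]$, up to negligible errors,*
$$\|F_j-g_jx\|=\tilde O\big(\sqrt d\,(\delta^2P_j+q)\big),$$
$$-\partial_{b_j}\ell=-2\lambda_0\omega_j+\tilde O(P_j+q),\qquad-\partial_v\ell=B(\|x\|^2-vd)+\tilde O(1).$$

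*Proof.* The integrands in (4) are polynomials in $p$. Their Lipschitz constants in $\ell^1$ on the simplex are polynomial in $d$ and $\|z\|$. For (a), replace $p$ by the $j$th basis vector and bound the error by Cauchy–Schwarz. Then use $\chi_j=0$ and $(1-\kappa)s=\kappa v$.

For (b), the same argument lets us delete from $p$ the components outside $J$ with negligible responsibility. At negligible cost we may also restrict to the event
$$\mathcal E=\{\|z\|\le2\sqrt d,\ \ |\langle\mu_l,z\rangle|\le\Gamma\|\mu_l\|\text{ for all }l\},$$
which is invariant under $z\mapsto-z$. On $\mathcal E$, the inner product of a remaining mean with $x$, $z$ or another remaining mean is $\tilde O(1)$. So $\chi_j$ and $Z_j$ are $\tilde O(1)$. Moreover $p_j\le2\hat p_j$ for $j\in J$. The estimates for $b$, for $v$, and for $F_j$ with $j\notin J$ now follow from (4).

For $j\in J$, split $-\nabla_{\mu_j}\ell_s/(2\kappa)$ as
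$$\mathbb E[p_j(\kappa+\beta\chi_j)]\,x+\sqrt s\,\mathbb E[p_j(\beta\chi_j-1+\kappa)z]-\mathbb E[p_j(\kappa m+\beta\chi_j\mu_j)].$$
Since $\|\mathbb E[\psi z]\|\le(\mathbb E\psi^2)^{1/2}$ for any scalar $\psi$, the last two terms have norm $\tilde O(\hat p_j)$. This is within the claimed error because $\delta^2\sqrt d\ge1$.

Conditioning $p$ on $J$ changes the coefficient of $x$ by $\tilde O(q)$. Put $z_l=\langle\mu_l,z\rangle$, which is $\tilde O(\delta)$ for $l\in J$. After conditioning,
$$p_l=\hat p_l\Big(1+\beta\sqrt s\Big(z_l-\sum_{l'}\hat p_{l'}z_{l'}\Big)+\tilde O(\delta^2)\Big).$$
Substituting in $\chi_j$ yields
$$p_j(\kappa+\beta\chi_j)=\hat p_j\Big(\kappa\big(1+\beta(u_j-\bar u)\big)+(\text{a linear function of }z)+\tilde O(\delta^2)\Big).$$
The linear term integrates to zero on $\mathcal E$. This gives the first term of (5). The same expansion applied to $2\beta\,\mathbb E[p_j(y-\mu_j)]$ gives the second. ∎

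## C The Competition for One Group

Fix a group $I$ and call its leader $1$. Let $G=(\gamma\mathbf 1\mathbf 1^\top+\sigma_\star^2\,\mathrm{Id})/N$, acting on $\mathbb R^I$.

**Lemma C.** *On a time interval starting at $0$, let $v(\tau)$ be admissible. Let $J(\tau)\subseteq[M]$ be nonincreasing, with $1\in J(\tau)$ and $|J(\tau)|\ge M/2$. Suppose that continuous functions $u_j(\tau)\in\mathbb R^I$, with $u_{ji}(0)=\langle\mu_j(0),x_i\rangle$, satisfy*
$$\Big\|u_j(\tau)-u_j(0)-\int_0^\tau Gg_j\Big\|_\infty\le\delta^{3/2}\qquad(j\in J(\tau)).\tag{6}$$
*Here $g_{ji}$ and $P_{ji}$ are (5) evaluated at $(u_{li})_{l\in J(\tau)}$. Put $h(\tau)=\int_0^\tau N^{-1}\sum_{i\in I}g_{1i}$. Then for $i\in I$ and $j\in J(\tau)$:*

*(i) $c/M\le g_{1i}\le C\log M$ and $|g_{ji}|+P_{ji}\le Cg_{1i}$;*

*(ii) $\gamma h-1\le u_{1i}\le Ch+1$;*

*(iii) $|u_{ji}|\le C\log(1/\delta)$ if $j\ne1$.*

*Proof.* Write $D_j=u_1-u_j$.

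*Linear phase.* While $\|D_j\|_\infty\le\delta^{3/4}$ for all $j\in J$, each $g_{ji}$ and $P_{ji}$ is positive and of order $1/M$, so (i) holds. Taylor expansion of (5) gives, entrywise,
$$g_1-g_j=\frac{2B}{|J|}\big(D_j+O(\delta^{3/2})\big).$$
Let $\Lambda=(\gamma|I|+\sigma_\star^2)/N$, and let $\Pi$ be the orthogonal projection onto constant vectors. Then $G/\Lambda=\Pi+\vartheta(\mathrm{Id}-\Pi)$ is a stochastic matrix, with
$$\vartheta\le\vartheta_0:=\sigma_\star^2/(\gamma+\sigma_\star^2)<1.$$
Use the clock $t=\int2B\Lambda/|J|\,d\tau$. Subtract from $D_j$ the errors in (6) and apply variation of constants. This gives
$$D_j=e^t\Big(\Pi D_j(0)+O\big(e^{-(1-\vartheta_0)t}\,\Gamma\delta\big)+O(\delta^{3/2})\Big).$$
Up to the time $\tau_1$ at which $e^t=\delta^{-1/8}$, the right side is $O(\Gamma\delta^{7/8})=o(\delta^{3/4})$. So the linear phase lasts until $\tau_1$. By Lemma A(ii), every entry of every $D_j(\tau_1)$ with $j\neq1$ is at least $\delta^{7/8}/(2\Gamma^2)\ge2\delta$. Also $h(\tau_1)\le C\log(1/\delta)$.

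*Nonlinear phase.* Suppose $u_{1i}$ is the largest entry at sample $i$. Then $\hat p_1\ge1/M$, $\hat p_j=e^{-\beta D_{ji}}\hat p_1$, and
$$0\le\beta(u_{1i}-\bar u)=\sum_l\hat p_l\log(\hat p_1/\hat p_l)\le\log M .$$
Comparing the integrands in (5), and using $(1+t)e^{-t}\le2e^{-t/2}$, we obtain (i) and
$$g_{ji}\le e^{-\beta_-D_{ji}}g_{1i},\qquad|g_{ji}|\le2e^{-\beta_-D_{ji}/2}g_{1i}.\tag{7}$$

For $j\ne1$, define
$$Y_j=\delta+\gamma\int_{\tau_1}^\tau\frac1N\sum_i(g_{1i}-g_{ji}).$$
While all $D_{ji}$ are nonnegative, (7) makes every summand nonnegative. Every entry of $G$ is at least $\gamma/N$, so (6) gives $D_{ji}\ge Y_j\ge\delta$. By continuity, this persists on the whole interval.

By (7), $Y_j'\ge\gamma(1-e^{-\beta_-Y_j})h'$. Equivalently,
$$\big(\log(e^{\beta_-Y_j}-1)\big)'\ge\gamma\beta_-h'.$$
Hence $Y_j\ge\max\{0,\gamma h-C\log(1/\delta)\}$, and
$$\int_0^\tau\frac1N\sum_i|g_{ji}|\le Ch(\tau_1)+2\int_{\tau_1}^\tau e^{-\beta_-Y_j/2}\,h'\le C\log(1/\delta).$$
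With (6), this proves (iii). Finally, (ii) follows from (6) and $g_{1i}>0$. ∎

## D Softmax Approximation for a Won Group

**Lemma D.** *Let $v$ be admissible. Suppose that for every $l$,*
$$\mu_l=\alpha_l\hat\mu_l+(1-\alpha_l)w_l+r_l,\qquad\alpha_l\in[0,1],\quad\|w_l\|\le\tfrac12,\quad\|r_l\|\le d^{-1/2},\tag{8}$$
*with $\alpha_l=0$ for empty cells. Let $i\in S_j$ satisfy $\langle w_j,x_i\rangle\ge\Gamma^4$. Suppose that $\langle w_l,x_i\rangle\le\Gamma$ and $b_l-b_j\le\Gamma^3$ for all $l\ne j$. Then at $x=x_i$,*
$$\sup_s\mathbb E[1-p_j]\le CMe^{-cX},\qquad X=\Gamma^4+\alpha_j\|\hat\mu_j\|^2 .$$

*Proof.* Write $\mu_l=t_ln_l+o_l$, with $t_l=\alpha_l\|\hat\mu_l\|$ and $\|o_l\|\le1$. The first term is absent for empty cells. Fix a small constant $c_1$. Outside an event of probability $4Me^{-c_1^2X/2}$, all $|\langle n_l,z\rangle|$ and $|\langle o_l,z\rangle|$ are at most $c_1\sqrt X$.

For $l\ne j$, Lemma A(iii) gives
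$$Z_l\le t_l\big(\Gamma+1+Cc_1\sqrt X\big)-\tfrac12t_l^2+C\sqrt X\le Cc_1^2X+C\sqrt X .$$
For the leader, use $t_j\le\sqrt X$ and $\|\hat\mu_j\|^2\ge8\Gamma^4$:
$$Z_j\ge(1-\alpha_j)\Gamma^4+\big(\tfrac34\alpha_j-\tfrac12\alpha_j^2\big)\|\hat\mu_j\|^2-Cc_1X-C\sqrt X\ge\frac X8-Cc_1X-C\sqrt X.$$
For small $c_1$ we get $Z_j-Z_l\ge X/16$. Thus $p_l/p_j\le\exp(\Gamma^3-\beta_-X/16)$. Sum over $l$. ∎

## E Proof of Theorem 1

With equal weights, ignore all steps concerning the evolution of $b$.

### E.1 Every Group Is Won by Its Leader

Let $u_{ji}=\langle\mu_j,x_i\rangle$. We define the following along the trajectory.

- Group $k$ is *open* until the time $T_k$ at which $h_k=\int N^{-1}\sum_{i\in I_k}g_{\phi(k)i}$ reaches $\Gamma^5$. Afterwards it is *won*. Put $T=\max_kT_k$.
- In the narrow case, $J(\tau)=[M]$. In the wide case, $J(\tau)=[M]\setminus\{\phi(k):T_k<\tau\}$. Components outside $J$ have *departed*.
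- For $i$ in an open group, $g_{ji}$ and $P_{ji}$ are (5) evaluated at $(u_{li})_{l\in J(\tau)}$. For $i$ in a won group $k$, $g_{ji}=A\,\mathbf 1_{j=\phi(k)}$.
- For $j\in J(\tau)$, set $w_j=\mu_j(\tau)$ and $\alpha_j=0$. For a departed $j=\phi(k)$, set $w_j=\mu_j(T_k)$ and $\alpha_j=1-\exp(-\int_{T_k}^\tau Af_k/d)$. The identity in (8) then defines $r_j$.

Consider the largest initial subinterval of $[0,T]$ on which the following hold.

**(H1)** $v$ is admissible. In the wide case, $v\ge\sigma_\star^2+\gamma/(4K)$ once any group is won.

**(H2)** Each $j\in J(\tau)$ satisfies $|b_j|\le\delta^2$ and
$$W_j:=\int_0^\tau\frac1N\sum_i|g_{ji}|\le\delta^3\sqrt d,\qquad\Big\|\mu_j(\tau)-\mu_j(0)-\int_0^\tau\frac1{Nd}\sum_ig_{ji}x_i\Big\|\le\frac{\delta^{7/4}}{\sqrt d}.$$

**(H3)** Each departed $j=\phi(k)$ satisfies
$$\|r_j\|\le\delta^{7/4}/\sqrt d,\qquad-1\le b_j\le\min\{\Gamma,\ 1+\Gamma(\tau-T_k)/d\}.$$

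We show that every bound improves strictly on this interval. It follows that the interval is all of $[0,T]$.

**Step 1: the competitions.** By (H2), $\|w_j\|\le3\delta$ for all $j$. Take inner products with $x_i$ in (H2) and use (3). This gives (6) for every group, with error at most $C\delta^{7/4}+\delta^3\log d$. So Lemma C applies to each group while it is open.

Part (i) of that lemma shows that no group is won before time $\Gamma^4$, and none stays open beyond time $C\Gamma^7M$. After $T_k$, by (6), the leader's $u_{ji}$ cannot fall by more than $2\delta^{3/2}$ while it is in $J$. Those of the other components in $J$ cannot change by more than this. Hence, for $i\in I_k$,
$$|\langle w_j,x_i\rangle|\le C\log(1/\delta)\quad(j\ne\phi(k)),\qquad\langle w_{\phi(k)},x_i\rangle\ \begin{cases}\in[-1,C\Gamma^5]&k\text{ open},\\ \ge\Gamma^4&k\text{ won}.\end{cases}\tag{9}$$
Lemma D now applies to every sample in a won group. For these samples, Lemma B(a) holds with negligible error.

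**Step 2: departed components barely affect open groups.** This step concerns the wide case. Let $j=\phi(k)$ have departed, and let $i$ lie in an open group. Put $\xi=|\langle n_j,x_i\rangle|$. Since $\|\hat\mu_j\|^2\ge cd$ in regime F, (3) gives $\xi\le C\log d$. By (8) and (9),
$$|\langle\mu_j,x_i\rangle|\le(\|\mu_j\|+1)\xi+C\log(1/\delta).$$
On the event $\mathcal E$ of Appendix B, the components in $J$ contribute at least $M\delta^C$ to the softmax denominator in (1). Taking the Gaussian expectation of the numerator gives, up to a negligible error,
$$\mathbb Ep_j\le\frac{\delta^{-C}}M\exp\Big(b_j+\beta\xi+\beta\|\mu_j\|\xi-\tfrac12v\beta^2\|\mu_j\|^2\Big).$$

If $\|\mu_j\|>\Gamma$, this is negligible by (H1) and (H3).

Otherwise $\alpha_j\le C\Gamma/\sqrt d$, which forces $\tau-T_k\le C\Gamma\sqrt d$ and $b_j\le2$. By (H1), the exponent is then at most
$$2+\beta\xi+\frac{\xi^2}{2v}\le C+\frac{\xi^2}{2\sigma_1^2}.$$

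So Lemma B(b) applies to every sample in an open group. Let $q_i$ be its value of $q$. Lemma A(iv) and $M\ge d^{1/2+\varepsilon}$ give
$$\frac1N\sum_{i\text{ open}}q_i\le\frac{C\Gamma\delta^{-C}}M,\qquad\int_0^\tau\frac1N\sum_{i\text{ open}}q_i\le\frac{C\Gamma^2\delta^{-C}\sqrt d}M\le\delta^2.\tag{10}$$
In the narrow case, Lemma B(b) applies with $q_i=0$.

**Step 3: the means.** By Lemma C(i),
$$\int_0^\tau\frac1N\sum_{i\text{ open}}(|g_{ji}|+P_{ji})\le C\sum_kh_k\le C\Gamma^6.\tag{11}$$
For $j\in J$, won groups contribute to $W_j$ only in the narrow case, and then at most $C\tau=\tilde O(d^{1/2-\varepsilon})$. Thus $W_j=o(\delta^3\sqrt d)$.

We have $\mu_j'=(Nd)^{-1}\sum_iF_j(x_i)$. By Lemma B(b), (10) and (11), open groups contribute $\tilde O(\delta^2/\sqrt d)$ to the remainder in (H2). Won groups contribute a negligible amount, apart from the term $-A\mu_j$ acting on their leader in the narrow case. That term contributes at most $C\tau\delta/d\le\delta^2/\sqrt d$.

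For a departed $j=\phi(k)$, the derivative $r_j'$ equals $-(Af_k/d)r_j$, plus the contribution of open groups, plus a negligible error. By (10), $\|r_j\|=\tilde O(\delta^2/\sqrt d)$. Both remainders are $o(\delta^{7/4}/\sqrt d)$.

**Step 4: the variance.** Lemma B gives $v'=B(Q-v)+o(1)$, where
$$Q=\frac1{Nd}\Big(\sum_{i\text{ open}}\|x_i\|^2+\sum_{k\text{ won}}\sum_{i\in I_k}\|x_i-\mu_{\phi(k)}\|^2\Big).$$
Since $0\le Q\le4(\gamma+\sigma_\star^2)+o(1)$, the variance stays strictly inside the admissible range.

A centroid minimizes the sum of squared distances to its group. So in the wide case, while some group is open, (3) gives $Q\ge\sigma_\star^2+\gamma/(2K)-o(1)$. Hence $v\ge\sigma_\star^2+\gamma/(3K)$ after a constant time, which is before any group is won. This improves (H1).

**Step 5: the biases.** Any component with $b_j\le\delta^2$ has $\omega_j\le3/M$. For $j\in J$, integrate the estimates of Lemma B using (10), (11) and $\tau=\tilde O(M)$. This gives $d\,|b_j|=\tilde O(1)$, plus at most $C\tau$ for a leader in the narrow case. Therefore $|b_j|=\tilde O(d^{-1/2})=o(\delta^2)$.

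For a departed $j=\phi(k)$, Lemma B and (10) give
$$d\,b_j'=2\lambda_0(f_k-\omega_j)+o(1).$$
This is positive when $b_j\le0$, and it is always at most $C$. Thus
$$-\delta^2\le b_j\le\delta^2+C(\tau-T_k)/d.$$

Suppose the departed biases sum to at least $2K\log M$. Then one of them is at least $2\log M$, so the departed weights sum to at least $1-2/M$. Their frequencies $f_k$ sum to at most $1-1/(2K)$, because some group is open. The sum of the departed biases is therefore decreasing. It jumps by at most $\delta^2$ at each departure, so every $b_j\le C\log d$.

All bounds have improved. Hence (H1)–(H3) and (9) hold up to $T\le C\Gamma^7M$.

### E.2 Convergence and Persistence

At time $T$, freeze every $w_j$. For $\tau\ge T$, continue $\alpha_j$ by
$$\alpha_j'=(A\hat\omega_j/d)(1-\alpha_j),$$
and define $r_j$ by (8). Consider the largest initial subinterval of $[T,e^{\sqrt d}]$ on which:

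- $v$ is admissible;
- every $\|r_j\|\le d^{-1/2}$;
- $b_l-b_j\le\Gamma^3$ for all $l$ whenever $S_j\ne\emptyset$.

On this interval, (9) lets us apply Lemmas D and B(a) to every sample. Up to error terms,
$$r_j'=-\frac{A\hat\omega_j}d\,r_j,\qquad v'=B(Q-v),\qquad b'=-\frac{2\lambda_0}d\nabla\Phi(b),\tag{12}$$
where $\Phi(b)=\operatorname{KL}(\hat\omega\,\|\operatorname{softmax}b)$.

The errors are always at most $\operatorname{poly}(d)e^{-c\Gamma^4}$. For $\tau\ge T+d^2$, every nonempty cell has $1-\alpha_j\le e^{-cd/\Gamma^2}$, and the errors improve to $\operatorname{poly}(d)e^{-cd/\Gamma}$. Their integral up to time $e^{\sqrt d}$ is therefore negligible. The conditions on $r_j$ and $v$ consequently persist with room to spare.

Let $\tilde b$ solve the last equation of (12) exactly, starting from $b(T)$. The function $\Phi$ is convex, so its gradient flow is nonexpansive, and $\|b-\tilde b\|$ is negligible. Also $\Phi(\tilde b)\le\Phi(b(T))\le C\log d$. This gives $\hat\omega_j\log(1/\omega_j)\le C\log d$. For nonempty $S_j$,
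$$b_l-b_j\le\log(1/\omega_j)\le C\Gamma^2\log d=o(\Gamma^3).$$
So the interval extends to $e^{\sqrt d}$.

For $\tau\ge T+d^2$, both $1-\alpha_j$ and $r_j$ are negligible on nonempty cells. The other means have moved negligibly since $T$. This proves claim 1. It also makes $Q-\hat v$ negligible, so claim 2 holds after a further time $d$.

For claim 3, put $\xi=(Nd)^{-3}$. Set $b_j^*=\log\hat\omega_j$ on nonempty cells and $b_j^*=\log(\xi/M)$ otherwise. Then $\Phi(b^*)\le\xi$ and $\|b(T)-b^*\|^2\le CM\log^2d$. The standard bound for convex gradient flow gives
$$\Phi(\tilde b(\tau))\le\Phi(b^*)+\frac{d\,\|b(T)-b^*\|^2}{4\lambda_0(\tau-T)}\le2\xi\qquad\text{for }\tau\ge2M(Nd)^5.$$
Pinsker's inequality proves claim 3. The statements about $\phi$ are in Lemma A. ∎

## F Proofs of Theorems 2–4

We return to the original values of $\gamma$ and $\sigma_\star^2$. Let $L$ be the number of nonempty cells. In all three regimes, (3) gives
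$$\hat v=\sigma_\star^2(1-L/N)+o(1).\tag{13}$$

**Which outputs are memorized.** Draw $\hat x$ from component $j$. With probability $1-o(1)$, simultaneously for all $i$,
$$\|\hat x-x_i\|^2/d=\|\mu_j-x_i\|^2/d+\hat v+o(1).$$
Theorem 1 and (3) give the two smallest values of this quantity, up to $o(1)$:

| Size of $S_j$ | Nearest | Second nearest |
|---|---|---|
| $0$ | $\gamma+\sigma_\star^2+\hat v$ | the same |
| $1$ | $\hat v$ | $2(\gamma+\sigma_\star^2)+\hat v$ |
| $n\ge2$ | $\sigma_\star^2(1-1/n)+\hat v$ | the same |

Only cells of size one can produce memorized outputs, and they do so when $9\hat v<2(\gamma+\sigma_\star^2)+\hat v$. If $\hat v$ stays away from this threshold, then
$$\mathsf{Mem}=\mathbf 1\Big\{\hat v<\frac{\gamma+\sigma_\star^2}4\Big\}\sum_{j:\,|S_j|=1}\omega_j+o(1).\tag{14}$$

**Proof of Theorem 2.** The cells are the $K$ modes and none has size one, so $\mathsf{Mem}\to0$. The pooled within-mode sum of squares, divided by $\sigma_\star^2$, is chi-square with $(N-K)d$ degrees of freedom. Theorem 1 therefore gives
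$$\|\mu_{\phi(k)}-\mu_\star^k\|^2+d\,(v-\sigma_\star^2)^2=O_{\mathbb P}(d/N).\tag{15}$$

Take a fresh noisy sample from mode $k$. Then $Z_{\phi(k)}$ has mean $(\gamma/2+o(1))d$, and every other $Z_l$ has mean at most $o(d)$. All are Gaussian with variance $O(d)$. Also $b_l-b_{\phi(k)}\le C$, by claim 3 of Theorem 1 or because $b=0$. Hence $\mathbb E[1-p_{\phi(k)}]\le CMe^{-cd}$. The same holds for component $k$ of the true denoiser.

Up to a negligible error in mean square, the two denoisers thus differ by
$$(\kappa_\star-\kappa)(y-\mu_\star^k)+\kappa(\mu_{\phi(k)}-\mu_\star^k),\qquad\kappa_\star=s/(\sigma_\star^2+s).$$
The excess test loss is the mean square of their difference, which is $O_{\mathbb P}(d/N)$ by (15). The minimum test loss is $(\kappa_\star\sigma_\star^2+o(1))d$.

By (15), each active component also has relative entropy $O_{\mathbb P}(d/N)$ from the matching true component. With learned weights, the active weights are within $O_{\mathbb P}(N^{-1/2})$ of $1/K$, and the idle weights sum to at most $1/(Nd)$. Pinsker's inequality and the triangle inequality give the bound on total variation. ∎

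The last two proofs use a standard occupancy fact. Throw $N$ balls uniformly into bins, with the mean load tending to $t\in(0,\infty)$. Then the fraction of balls that are alone tends to $e^{-t}$, and the number of occupied bins divided by $N$ tends to $(1-e^{-t})/t$. The expectations are immediate, and both counts concentrate because moving one ball changes them by at most two.

**Proof of Theorem 3.** Here $L=K_N$, and the cells of size one have total weight $N_1/N+o(1)$. Equations (13) and (14) give the first formula. The second statement is the occupancy fact with $t=\eta$. ∎

**Proof of Theorem 4.** Apply the occupancy fact to $\phi$ with $t=1/\rho$. By (13),
$$\hat v\to\sigma_\star^2\big(1-\rho(1-e^{-1/\rho})\big).$$
The function $\rho(1-e^{-1/\rho})$ increases strictly from $0$ to $1$. So this limit is below $\sigma_\star^2/4$ exactly when $\rho>\rho_\star$. There are $(e^{-1/\rho}+o(1))N$ cells of size one. Each has weight $(1+o(1))/N$ with learned weights and $1/M$ with equal weights. Equation (14) completes the proof. ∎
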